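\documentclass[sigconf, nonacm]{acmart}

\newcommand{\F}{\mathcal{F}}
\newcommand{\clF}{\mathrm{cl}_{\mathcal{F}}}
\newcommand{\rmx}{\mathrm{rmax}}
\newcommand{\vr}{\mathrm{var}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{A Short Proof of the R\'enyi Entropy Dichotomy for Conjunctive Queries with Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Worst-case size bounds for conjunctive queries with functional dependencies are usually expressed by maximizing Shannon entropy. Uotila and Lu introduced a counterpart that maximizes R\'enyi entropy of order $\alpha \in (0,1)$ over quantum states of arbitrary finite dimension. They proved a dichotomy: the value of their program is at most one if some body atom determines the head through the dependencies, and it is infinite otherwise. In this work, we give a short and self-contained proof of this theorem and of their description of the feasible states. We write the R\'enyi power sum with one term per tuple, so that it suffices to know on which variables two tuples agree. The same formula then handles the dependency constraints, the bounded case, and the unbounded case. The proof needs no colorings, color numbers, or majorization, and the only outside result it uses is Jensen's inequality.
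\end{abstract}

\maketitle

\section{Introduction}

Entropy is a standard tool for bounding the output size of a conjunctive query. In the presence of functional dependencies, the tight bound is an optimization over the Shannon entropy cone~\cite{glvv,gt}, for which no complete description is known. Uotila and Lu~\cite{ul} asked what happens when Shannon entropy is replaced by quantum R\'enyi entropy of order $\alpha \in (0,1)$. Their first main result describes the feasible states of the resulting program. Their second is a dichotomy. If the head lies in the closure of one body atom under the dependencies, the program has value at most one, and in every other case it is unbounded.

In this paper, we give a simpler proof of both results. The guiding idea is to look at pairs of tuples instead of whole projections. A table satisfies the dependencies exactly when every two of its tuples agree on a closed set of variables. The R\'enyi entropy of a marginal is determined by how much probability agrees with each tuple. Consequently, the unbounded case only requires a table, satisfying the dependencies, in which each tuple is alone on the head and has many companions on every body atom. One identity shows that a product table has all these properties. Table~\ref{table:comparison} compares the two proofs.

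\begin{table*}[t]
\centering
\begin{tabular}{p{0.19\textwidth}p{0.44\textwidth}p{0.29\textwidth}}
\toprule
\textbf{Step} & \textbf{Proof in~\cite{ul}} & \textbf{This paper} \\
\midrule
feasible states are classical
 & Schur's majorization theorem, strict Schur-concavity, and a separate comparison of $\Tr\rho^2$
 & Jensen's inequality \\
dependency constraints
 & strict subadditivity of $x^\alpha$
 & formula~\eqref{eq:Z}, term by term \\
$|Q(D)| \le \rmx(D)$
 & encoding of $D$ as a state and soundness of the program
 & one atom determines the answer \\
table for the unbounded case
 & colorings, color number, closure coloring lemma, and sizes of projections and fibers
 & identity~\eqref{eq:grid} \\
entropies of this table
 & marginals of a mixture, subadditivity, maximum entropy bound, and uniformity of the head marginal
 & formula~\eqref{eq:Z}, term by term \\
\bottomrule
\end{tabular}
\caption{Ingredients of the original proof of the dichotomy and of the present one.}
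\label{table:comparison}
\end{table*}

The contributions are the following:
\begin{itemize}
\item We derive the description of the feasible states (Theorem~\ref{thm:program}) from Jensen's inequality and a termwise comparison.
\item We prove the dichotomy (Theorem~\ref{thm:dichotomy}) directly from this description, for every $\alpha \in (0,1)$, every logarithm base $b>1$, and arbitrary functional dependencies.
\end{itemize}

The paper proceeds as follows. We first fix the definitions and recall the classical bounds behind the original proof. We then treat functional dependencies, the program, and the dichotomy, in this order, and close with a discussion.

\textbf{Related research.} The theorems proved here are due to Uotila and Lu~\cite{ul}, and theirs is the only earlier proof of the dichotomy that we know. Our table is the one that their construction produces from their closure coloring, and our distribution has the same shape as theirs. The simplification lies in how these are obtained and analyzed. Product tables of this kind appear in the work of Gottlob, Lee, Valiant, and Valiant (GLVV)~\cite{glvv}, and Fagin~\cite{fagin} used direct products to build Armstrong relations. Agreement sets are a standard tool of that theory~\cite{bdfs}.

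One heavy point together with a thinly weighted grid was already used by Linden, Mosonyi, and Winter~\cite[Lemma~1]{lmw}. They also showed that classical R\'enyi entropies of order $\alpha \in (0,1)$ obey no homogeneous inequalities beyond non-negativity and monotonicity~\cite[Theorem~10]{lmw}. That theorem controls entropies up to additive constants, whereas the dependency constraints are exact equalities. Finally, viewing the power sum as a mean goes back to R\'enyi~\cite{renyi}, and our use of Jensen's inequality is the usual proof of Peierls' inequality~\cite{carlen}. None of these results is assumed below.

\section{Prerequisites}

This section collects the notation, which follows~\cite{ul}.

\subsection{Conjunctive queries}

We consider a conjunctive query
\[
Q = R_0(u_0) \leftarrow R_{i_1}(u_1) \wedge \dots \wedge R_{i_m}(u_m),
\]
where $m \ge 1$ and every head variable occurs in the body. We also write $u_j$ for the set of variables in the list $u_j$. A \emph{tuple} $t$ assigns a value $t[X]$ to each variable $X \in \vr(Q)$, and a \emph{table} is a finite set of tuples. For a finite database $D$, let $Q'(D)$ be the table of all $t$ with $t[u_j] \in R_{i_j}(D)$ for every $j \in [m] = \{1,\dots,m\}$. The result $Q(D)$ is the projection of $Q'(D)$ to $u_0$. The largest cardinality of a relation of $D$ is $\rmx(D)$.

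\begin{definition}[Agreement sets and dependencies]
The \emph{agreement set} of two tuples is
\[
\ag(t,t') := \{X \in \vr(Q) : t[X] = t'[X]\}.
\]
For $A, B \subseteq \vr(Q)$, a table $T$ \emph{satisfies} $A \to B$ if $A \subseteq \ag(t,t')$ implies $B \subseteq \ag(t,t')$ for all $t,t' \in T$.
\end{definition}

We fix a set $\F$ of functional dependencies. As in~\cite{glvv,ul}, each is a dependency on the relation of a body atom, written in the variables of that atom. If $D$ satisfies $\F$, then so does $Q'(D)$, as one sees by restricting two tuples to the atom in question.

\begin{definition}[Closure and head absorption]
A set $W \subseteq \vr(Q)$ is \emph{closed} if $A \subseteq W$ implies $B \subseteq W$ for each $A \to B \in \F$. Intersections of closed sets are closed, where the empty intersection is $\vr(Q)$. Thus every $S$ has a least closed superset $\clF(S)$. The query satisfies \emph{head absorption} if $u_0 \subseteq \clF(u_j)$ for some $j \in [m]$.
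\end{definition}

Comparing the two definitions gives
\begin{equation}\label{eq:closed}
T \text{ satisfies } \F \iff \ag(t,t') \text{ is closed for all } t,t' \in T.
\end{equation}

\subsection{Quantum states and R\'enyi entropy}

Give each variable $X$ a finite domain and a Hilbert space $\mathcal{H}_X$ with an orthonormal basis indexed by that domain. The tuples then index an orthonormal basis $|t\rangle$ of $\mathcal{H} = \bigotimes_X \mathcal{H}_X$. A \emph{state} is a positive semidefinite operator $\rho$ on $\mathcal{H}$ with trace one. Its partial trace over the variables outside $S$ is denoted by $\rho_S$.

\begin{definition}[Pinching and classical states]
The \emph{pinching map} $\Delta$ sets all off-diagonal entries in the tuple basis to zero. A state is \emph{classical} if $\Delta(\rho) = \rho$, that is, if $\rho = \sum_t p(t)\,|t\rangle\langle t|$ for a probability distribution $p$. Its \emph{support} is the table $\{t : p(t) > 0\}$.
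\end{definition}

The reduced states of a classical state are
\begin{equation}\label{eq:marginal}
\rho_S = \sum_t p(t)\, \big|t[S]\big\rangle\big\langle t[S]\big|.
\end{equation}

\begin{definition}[R\'enyi entropy]
Fix a base $b > 1$. For $\beta \in (0,\infty) \setminus \{1\}$, let
\[
H_\beta(\rho) := \frac{1}{1-\beta}\log_b \Tr \rho^\beta,
\]
and let $H_1(\rho) := -\Tr(\rho \log_b \rho)$, with $0 \log_b 0 = 0$.
\end{definition}

\section{Classical worst-case size bounds}

We briefly recall the background of the original proof. For join queries without dependencies, Atserias, Grohe, and Marx~\cite{agm} showed that fractional edge covers give the worst-case output size. For arbitrary dependencies, GLVV~\cite{glvv} gave an upper bound by a linear program over the Shannon inequalities, and Gogacz and Toru\'nczyk~\cite{gt} showed that optimizing over the true entropy cone is tight. Mengel and Romashchenko~\cite{mr} recently separated these two bounds for queries with projections and acyclic dependencies.

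For lower bounds, GLVV assign sets of colors to the variables and maximize a ratio, the color number. If this number exceeds one, it is at least $m/(m-1)$; see also~\cite[Section~5]{vv}. Uotila and Lu show that it exceeds one exactly when head absorption fails. They then turn a coloring into a table and estimate the entropies from the sizes of its projections. Our proof does not pass through this theory.

\begin{example}\label{ex:triangle}
The triangle query
\[
R_0(x,y,z) \leftarrow R_1(x,y) \wedge R_2(y,z) \wedge R_3(z,x)
\]
with $\F = \emptyset$ has worst-case exponent $3/2$~\cite{agm}. Every set of variables is closed and each atom misses a head variable, so head absorption fails.
\end{example}

\section{Size bounds with R\'enyi entropy}

From now on, $\alpha \in (0,1)$ is fixed.

\subsection{Functional dependencies and classical states}

Let $\rho$ be a classical state with distribution $p$ and support $T$. For $t \in T$ and $S \subseteq \vr(Q)$, the mass that agrees with $t$ on $S$ is
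\[
p_S(t) := \sum_{t' \in T :\, S \subseteq \ag(t,t')} p(t') \;\ge\; p(t) > 0.
\]
The formula on which the proof rests is
\begin{equation}\label{eq:Z}
Z(S) := \Tr \rho_S^\alpha = \sum_{t \in T} p(t)\, p_S(t)^{\alpha-1}.
\end{equation}
Indeed, if the tuples with a given value on $S$ have total mass $q > 0$, they contribute $q \cdot q^{\alpha-1} = q^\alpha$ to the sum. By~\eqref{eq:marginal}, these masses are the nonzero eigenvalues of $\rho_S$. Note that $H_\alpha(\rho_S)$ is a strictly increasing function of $Z(S)$.

\begin{lemma}[Dependencies and entropies]\label{lem:fd}
If the support $T$ of a classical state $\rho$ satisfies $S \to S'$, then $H_\alpha(\rho_{S'}) \le H_\alpha(\rho_S)$. Equality holds if and only if $T$ also satisfies $S' \to S$.
\end{lemma}

\begin{proof}
Every tuple counted in $p_S(t)$ is counted in $p_{S'}(t)$, so $p_S(t) \le p_{S'}(t)$. As the masses are positive, equality holds for all $t \in T$ exactly when $T$ satisfies $S' \to S$. Since $x^{\alpha-1}$ is strictly decreasing, both claims follow by comparing~\eqref{eq:Z} term by term.
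\end{proof}

\subsection{R\'enyi entropy program}

The program of Uotila and Lu is
\[
\begin{array}{lll}
\text{maximize} & H_\alpha(\rho_{u_0}) & \\[2pt]
\text{subject to} & H_\alpha(\rho_{u_j}) \le 1 & \text{for } j \in [m], \\[2pt]
 & H_\alpha(\rho_{A \cup B}) = H_\alpha(\rho_A) & \text{for } A \to B \in \F, \\[2pt]
 & H_\alpha(\Delta(\rho)) = H_\alpha(\rho). &
\end{array}
\]
Its value $h_\alpha(Q)$ is the supremum of the objective over all finite domains and all feasible states. The next theorem is the first main result of~\cite{ul}.

\begin{theorem}[Feasible states]\label{thm:program}
For every state $\rho$ and every $\beta \in (0,\infty)$, these conditions are equivalent:
\begin{enumerate}
\item $\Delta(\rho_S) = \rho_S$ for all nonempty $S \subseteq \vr(Q)$;
\item $\Delta(\rho) = \rho$;
\item $H_\beta(\Delta(\rho)) = H_\beta(\rho)$.
\end{enumerate}
For $\alpha \in (0,1)$, a state is feasible if and only if it is classical, its support satisfies $\F$, and $Z(u_j) \le b^{1-\alpha}$ for all $j \in [m]$.
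\end{theorem}

\begin{proof}
Condition (1) contains (2), and (2) implies (1) by~\eqref{eq:marginal}. Clearly (2) implies (3).

Assume (3). Let $f(x) = x^\beta/(1-\beta)$, or $f(x) = -x\log_b x$ if $\beta = 1$. Then $f$ is strictly concave on $[0,1]$, and (3) says that $\Tr f(\Delta(\rho)) = \Tr f(\rho)$. Take an orthonormal eigenbasis $|v_k\rangle$ of $\rho$ with eigenvalues $\lambda_k$. The weights $a_{tk} := |\langle t|v_k\rangle|^2$ sum to one over either index, so Jensen's inequality gives
\[
\Tr f(\Delta(\rho)) = \sum_t f\Big(\sum_k a_{tk}\lambda_k\Big)
\ge \sum_{t,k} a_{tk} f(\lambda_k) = \Tr f(\rho).
\]
Equality forces, for each $t$, all $\lambda_k$ with $a_{tk} > 0$ to coincide. Hence each $|t\rangle$ is an eigenvector of $\rho$, which is (2).

The last constraint of the program therefore says that $\rho$ is classical. For such $\rho$, Lemma~\ref{lem:fd} with $S = A \cup B$ and $S' = A$ shows that the constraint for $A \to B$ holds exactly when the support satisfies $A \to B$. Finally, $H_\alpha(\rho_{u_j}) \le 1$ means $Z(u_j) \le b^{1-\alpha}$.
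\end{proof}

For completeness, we record why the program is a size bound. The argument is that of~\cite{glvv,ul}, and our proof of the dichotomy does not use it.

\begin{corollary}[Soundness]
Let $D$ satisfy $\F$, with $Q(D) \ne \emptyset$ and $b = \rmx(D) \ge 2$. Then some feasible state has objective value $\log_b |Q(D)|$. Hence $|Q(D)| \le \rmx(D)^{h_\alpha(Q)}$.
\end{corollary}

\begin{proof}
Extend each answer in $Q(D)$ to one tuple of $Q'(D)$, and take the uniform distribution on these tuples. Its support satisfies $\F$, and $Z(u_0) = |Q(D)|^{1-\alpha}$. For $j \in [m]$, the state $\rho_{u_j}$ has at most $b$ nonzero eigenvalues, so $Z(u_j) \le b^{1-\alpha}$ by Jensen's inequality.
\end{proof}

If $Q(D) = \emptyset$ or $\rmx(D) \le 1$, there is at most one answer and nothing to bound.

\subsection{Dichotomy of the R\'enyi entropy program}

We now prove the second main result of~\cite{ul}. It is stated there for $Q = \mathrm{chase}(Q)$, an assumption that the proof does not need.

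\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\alpha \in (0,1)$ and $b > 1$, and let $Q$ be a conjunctive query with functional dependencies $\F$.
\begin{enumerate}
\item If head absorption holds, then $h_\alpha(Q) \le 1$, and every database $D$ satisfying $\F$ has $|Q(D)| \le \rmx(D)$.
\item If head absorption fails, then $h_\alpha(Q) = +\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $C_j := \clF(u_j)$ for $j \in [m]$.

\emph{(1)} Let $u_0 \subseteq C_j$. Every closed set containing $u_j$ then contains $u_0$. By~\eqref{eq:closed}, every table satisfying $\F$ satisfies $u_j \to u_0$. For the support of a feasible state, Lemma~\ref{lem:fd} now gives
\[
H_\alpha(\rho_{u_0}) \le H_\alpha(\rho_{u_j}) \le 1.
\]
For the table $Q'(D)$, it follows that each tuple of $R_{i_j}(D)$ leads to at most one answer, so $|Q(D)| \le \rmx(D)$.

\emph{(2) The table.} Suppose that no $C_j$ contains $u_0$. For a positive integer $M$ and $c \in [M]^m$, define a tuple $t_c$ by
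\[
t_c[X] := (c_j)_{j \,:\, X \notin C_j},
\]
where the empty list is allowed as a value. A variable $X$ fails to see the coordinate $c_j$ exactly when $X \in C_j$. Therefore
\begin{equation}\label{eq:grid}
\ag(t_c,t_d) = \bigcap_{j \,:\, c_j \ne d_j} C_j .
\end{equation}
We read off three facts.
\begin{itemize}
\item[(a)] The set~\eqref{eq:grid} is closed, so the table $\{t_c\}$ satisfies $\F$.
\item[(b)] It does not contain $u_0$ if $c \ne d$, so the table has $N := M^m$ tuples, all distinct on $u_0$.
\item[(c)] It contains $u_j$ if $c$ and $d$ agree outside coordinate $j$, so each tuple agrees on $u_j$ with at least $M$ tuples, itself included.
\end{itemize}

\emph{The distribution.} Fix any $K > 0$ and define $w > 0$ by $Nw^\alpha = K$. Since $\alpha < 1$, we have $Nw = K^{1/\alpha}N^{1-1/\alpha} \le 1$ for large $M$. Give each tuple mass $w$, and add the remaining mass $1 - Nw$ to one tuple $t_*$. By (b),
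\[
Z(u_0) = \sum_t p(t)^\alpha \ge Nw^\alpha = K.
\]
Now consider the sum~\eqref{eq:Z} for a body atom $u_j$. The term of $t_*$ is at most $p(t_*)^\alpha \le 1$. Every other tuple has $p(t) = w$ and, by (c), $p_{u_j}(t) \ge Mw$. Hence
\[
Z(u_j) \le 1 + Nw\,(Mw)^{\alpha-1} = 1 + KM^{\alpha-1}.
\]
For large $M$, this is below $b^{1-\alpha}$, and the state is feasible by (a) and Theorem~\ref{thm:program}. Thus $h_\alpha(Q) \ge \frac{1}{1-\alpha}\log_b K$ for every $K > 0$.
\end{proof}

\begin{example}
For the query of Example~\ref{ex:triangle}, the tuple $t_c$ is $(x,y,z) = (c_2,c_3,c_1)$, so the table is the cube $[M]^3$. Let $\alpha = 1/2$ and $b = 2$. For a positive integer $K$, take $M = 9K^2$. Then $Nw = K^2/M^3 \le 1$ and $Z(u_j) \le 4/3 < \sqrt{2}$ for $j = 1,2,3$. The state is feasible, and its head entropy is at least $2\log_2 K$.
\end{example}

\section{Discussion}

Formula~\eqref{eq:Z} shows why the program cannot measure the worst-case exponent. When a light tuple shares its value with $M$ tuples, its term shrinks by a factor of at least $M^{1-\alpha}$. The head can thus have any prescribed power sum $K$ or more, while the light tuples contribute at most $K/M^{1-\alpha}$ to each body atom. How large the projections are relative to one another, which is what the color number measures, never has to be computed.

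For fixed $K$, all body entropies in the proof tend to zero as $M \to \infty$. Hence, when head absorption fails, the program remains unbounded if the constraints $H_\alpha(\rho_{u_j}) \le 1$ are tightened to any positive thresholds.

\section{Conclusion}

We gave a short proof of the two main theorems of Uotila and Lu on the R\'enyi entropy program of order $\alpha \in (0,1)$. Jensen's inequality reduces the program to probability distributions on tables. Both sides of the dichotomy then follow from the agreement sets of a table and one formula for the power sum.

\end{document}
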